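\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\tr{\mathop{\rm Tr}\nolimits}
\def\dist{\mathop{\rm dist}\nolimits}
\def\re{\mathop{\rm Re}\nolimits}
\renewcommand{\thesection}{\Roman{section}}

\title{\LARGE \bf A Gain--Energy Limit on Non-Gaussian Performance for Quantum Systems with Nonlinear Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper establishes a performance limit for stable linear quantum systems whose Hamiltonian is perturbed by a sector bounded function of one mode. For well posed dynamics, the time averaged trace distance of this mode from the mixtures of Gaussian states is at most $350\eta v$. Here $v$ measures the mean energy of the mode, and the loop gain $\eta$ is an $H^\infty$ norm multiplied by the size of the sector and curvature constants. The linear system may be active and may have any number of modes. A lower bound on every bounded non-quadratic cost follows. A Josephson nonlinearity with a squeezed reservoir shows that $\min\{1,\eta v\}$ is the exact order of the largest distance for energy budgets $v\geq2$, and is the order of the largest Wigner negativity depth up to a squared logarithm.
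\end{abstract}

\section{Introduction} \label{sec:intro}
Much recent work on quantum feedback control describes an open system by a triple $(S,L,H)$ of scattering, coupling and Hamiltonian operators; e.g., see \cite{GJ09,JNP08}. Within this framework, the paper \cite{PUJ12} gives a small gain condition for mean square stability when a linear quantum system is subject to a sector bounded perturbation Hamiltonian. Related results for quadratic and exponential-quadratic criteria appear in \cite{XPD15,VP12}.

The paper \cite{PET14} of Petersen obtains, from an LMI of small gain type, an upper bound on a non-quadratic cost. Its stated motivation is to verify the presence of non-Gaussian states by bounding a cost such as the Wigner function, and eventually to design coherent controllers which generate them. The uncertainty class in \cite{PET14} contains the zero perturbation, so a bound valid over the whole class is never below the cost of a Gaussian state. A verification of this kind must therefore use more information about the nonlinearity. This leaves the question of how much there is to verify: how far from Gaussian can a system with a small loop gain be?

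In this paper, we answer this question up to absolute constants, for well posed systems with a stable linear part and a nonlinearity acting on one canonical mode. Among all such systems with loop gain at most $\eta_0$ and mean energy at most $V\geq2$, the supremum of the time averaged trace distance of that mode from the mixtures of Gaussian states lies between
\begin{equation} \label{law}
10^{-4}\min\{1,\eta_0V\}\quad\mbox{and}\quad 350\min\{1,\eta_0V\}.
\end{equation}
The loop gain, defined in (\ref{eta}), includes the offset and curvature constants of \cite{PET14}. The upper estimate is our main result. It implies that no improvement of the method of \cite{PET14} can certify a Wigner function value of $-\varepsilon/\pi$ unless $\eta_0V\geq\varepsilon/700$. The lower estimate comes from systems which satisfy the LMI of \cite{PET14}.

The difficulty is that the small gain theorem controls only second moments. Classically, two random variables which are close in mean square are close in distribution, but this is false for non-commuting observables. A direct perturbation estimate for the characteristic function involves the $L^1$ norm of the impulse response, whose ratio to the $H^\infty$ norm is unbounded as the order grows; cf.\ \cite{BD87}. We instead construct a mode of the input field which carries a full unit of the vacuum noise of the perturbed mode, and which the nonlinearity can excite only through a transfer function of controlled $H^\infty$ norm. A second moment estimate for this mode gives a trace norm estimate.

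The closest earlier analysis known to us is that of Vladimirov, Petersen and James \cite{VPJ17}, who compute and bound the first order correction to the invariant state of a given linear system. Our bound is not perturbative and is uniform over the linear system. For driven Kerr resonators, the steady state is a beam splitter output with one vacuum input \cite{RC20}, which limits its non-classicality \cite{KMHM26}; this relies on the exact solution of that model. Witnesses which exclude Gaussian mixtures are developed in \cite{FM11,GEN13}. The enhancement of weak nonlinearities by squeezing, on which our example is based, is also known; e.g., see \cite{RRSS23}. Our construction borrows three ideas from other fields: the self-consistent weights of Maronna \cite{MAR76}, the duality argument of Davie and {\O}ksendal \cite{DO82}, and Bourgain's use of the Calder\'on--Zygmund decomposition in interpolation \cite{BOU92}.

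A linear coherent controller can be absorbed into the linear part of the system. Hence the bound applies to the design problem proposed in \cite{PET14} for every stabilizing linear controller, whatever its order, with the loop gain evaluated in closed loop.

\section{Quantum Systems with Nonlinear Uncertainties} \label{sec:systems}
We work with the $n$-mode systems of \cite{PET14}. Thus $S=I$, the input fields are in the vacuum state, $L=N_1a+N_2a^\#$ is linear in the annihilation and creation operators, and
\[
H=H_1+f(z,z^*),\qquad z=E_1a+E_2a^\#,
\]
where $H_1$ is quadratic, $f$ is self-adjoint and $z$ is scalar. We assume that $z$ is a canonical mode; i.e., $[z,z^*]=1$. This is a normalization whenever $[z,z^*]>0$. Write
\[
z=\frac{q+\imath p}{\sqrt2},\qquad x=\begin{bmatrix}q\\p\end{bmatrix},\qquad
[x,x^T]=\imath\Omega,\qquad \Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
The force exerted by the perturbation is the vector $w$ with entries $\partial f/\partial q=\imath[p,f]$ and $\partial f/\partial p=-\imath[q,f]$.

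Let $X$ be the vector of all $2n$ quadratures, with $[X,X^T]=\imath\Theta$ and $x=CX$. For $f=0$, it satisfies a linear quantum stochastic differential equation $dX^0=AX^0dt+B\,d\mathcal B$, where $\mathcal B$ is the vector of input field quadratures \cite{JNP08}. We assume that $A$ is Hurwitz, and define
\[
x^0=CX^0,\qquad G(s)=C(sI-A)^{-1}\Theta C^T,\qquad \nu=\|G\|_\infty .
\]
This is the transfer function from $w$ to $x$, and $\nu>0$ since $C\Theta C^T=\Omega$.

It is convenient to extend the input fields to negative times. Since the nominal dynamics are stable and preserve the commutation relations, the vector $\int_{-\infty}^0e^{-As}B\,d\mathcal B(s)$ has commutator matrix $\imath\Theta$. We identify it with $X(0)$. It involves finitely many field modes. By completing it to a symplectic basis of these modes, we can realize any initial system state with finite second moments by a field state with finite mean photon number, which is the vacuum for positive times. Let the unit vector $\Psi$ be a purification of this state.

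The perturbed variables are $x(t)=U(t)^*x^0(t)U(t)$, where $\imath\dot U=f(x^0(t))U$ and $U(0)=I$; the force $w(t)$ is defined in the same way. We call the system \emph{well posed} if the initial state has finite second moments, the unitaries $U(t)$ exist, $w(\cdot)\Psi$ is locally square integrable, and the Heisenberg equation
\begin{equation} \label{heis}
U(t)^*\ell\,U(t)\Psi=\ell\Psi-\imath\int_0^t[\ell,x^0(s)^T]\,w(s)\Psi\,ds
\end{equation}
holds for every $\ell$ which is linear in the field operators. The commutator in (\ref{heis}) is a row of complex numbers. If $f$ and $w$ are bounded, as for a Josephson junction, then (\ref{heis}) follows from the Dyson series for $U$.

Let $\rho(t)$ be the state of the mode $z$ at time $t$. Let $\mathcal G$ be the closed convex hull of the one-mode Gaussian states, and let $\dist(\rho,\mathcal G)=\inf_{\varrho\in\mathcal G}\frac12\|\rho-\varrho\|_1$. We define the mean energy $v$, the root mean square force $\mathcal F$ and the mean distance $\mathcal D$ by
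\begin{gather*}
v=\limsup_{T\to\infty}\frac1T\int_0^T\langle x(t)^Tx(t)\rangle dt,\qquad
\mathcal F^2=\limsup_{T\to\infty}\frac1T\int_0^T\langle w(t)^Tw(t)\rangle dt,\\
\mathcal D=\limsup_{T\to\infty}\frac1T\int_0^T\dist(\rho(t),\mathcal G)\,dt .
\end{gather*}
Note that $v\geq1$, because $x^Tx=2z^*z+1$. As in \cite{PET14}, the cost associated with an observable $W(z,z^*)$ is
\[
\mathcal C=\limsup_{T\to\infty}\frac1T\int_0^T\tr(\rho(t)W)\,dt .
\]
An important case is a displaced parity operator $W=\Pi$. It has norm one, and its expectation is $\pi$ times the Wigner function at a chosen point of the $(q,p)$ plane.

The perturbations admitted in \cite{PET14} satisfy, among other conditions,
\begin{equation} \label{sector}
f_z^*f_z\leq\frac1{\gamma_2^2}zz^*+\delta_2,\qquad f_{zz}^*f_{zz}\leq\delta_3,
\end{equation}
where $f_z=[f,z^*]$ and $f_{zz}=[f_z,z^*]$ are the formal derivatives with respect to $z$. We read these conditions on finite combinations of number states, and extend operators from there by closure. The corresponding \emph{loop gain} is
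\begin{equation} \label{eta}
\eta=\nu\left(\gamma_2^{-2}+\delta_2+\delta_3\right)^{1/2}.
\end{equation}

\begin{theorem} \label{T1}
Consider a well posed system of the above form with $[z,z^*]=1$ and $A$ Hurwitz, and suppose that $v$ and $\mathcal F$ are finite. Then
\begin{equation} \label{main}
\mathcal D\leq200\,\nu\sqrt v\,\mathcal F .
\end{equation}
\end{theorem}

\begin{corollary} \label{C1}
Consider a well posed system of the above form with $[z,z^*]=1$, $A$ Hurwitz and $v$ finite, and suppose that (\ref{sector}) holds. Then $\mathcal D\leq350\eta v$, and for every bounded observable $W(z,z^*)$,
\begin{equation} \label{cost}
\mathcal C\geq\inf_{\varrho\in\mathcal G}\tr(\varrho W)-700\|W\|\eta v .
\end{equation}
In particular, $\mathcal C\geq-700\eta v$ when $W=\Pi$.
\end{corollary}

The proofs use a frequency domain description of the nominal system and four lemmas. Integrals over frequency are taken with respect to $d\mu=d\omega/2\pi$. Let $b(h)$ be the field annihilation operator for a square integrable vector function $h(\omega)$. It is antilinear in $h$, and $[b(h),b(h')^*]=\langle h,h'\rangle=\int h^\dagger h'd\mu$. Since $x^0$ is a stable time invariant filtering of the input, there is a square integrable matrix function $g=[g_1\ g_2]$ such that
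\[
x_j^0(t)=b(e^{\imath\omega t}g_j)+b(e^{\imath\omega t}g_j)^*,\qquad j=1,2 .
\]
Define
\[
\Phi=g^\dagger g,\qquad v_0=\int\tr\Phi\,d\mu,\qquad \Delta(\omega)=\Phi(\omega)-\Phi(-\omega)^T .
\]
Then $[x^0(t),x^0(0)^T]=\int e^{-\imath\omega t}\Delta\,d\mu$. For $t\geq0$, this commutator also equals $\imath Ce^{At}\Theta C^T$.

Let $\mathsf P$ be the causal projection; i.e., the orthogonal projection in $L^2(\mu)$ onto the functions $K$ for which $\int e^{-\imath\omega t}K\,d\mu$ vanishes for $t<0$. We have $\mathsf P\Delta=\imath G(-\imath\omega)$ and $\Delta=\imath G(-\imath\omega)-\imath G(-\imath\omega)^\dagger$. Therefore
\begin{equation} \label{Delta}
\|\mathsf P\Delta\|_\infty=\nu,\qquad\|\Delta\|_\infty\leq2\nu,\qquad\int\Delta\,d\mu=\imath\Omega .
\end{equation}
The number $\nu$ does not bound $\Phi$, and $\mathsf P$ is unbounded on $L^\infty$. The first two lemmas overcome these obstacles.

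\begin{lemma} \label{L1}
Let $K,K_0\in L^2(\mu)$ take values in $\mathbb C^2$, with $K$ and $\mathsf PK_0$ bounded, and let $\delta>0$. Then there is an even function $\theta$ with $0\leq\theta\leq1$ and $\int(1-\theta)d\mu\leq\delta$ such that
\begin{equation} \label{corr}
\|\mathsf P(\theta K)\|_\infty\leq\|\mathsf PK_0\|_\infty+\frac{3}{\sqrt\delta}\|K-K_0\|_2+4\|K\|_\infty .
\end{equation}
\end{lemma}

\noindent{\em Proof.}
Let $R$ be the right hand side of (\ref{corr}); we may assume $R>0$. The admissible functions $\theta$ form a convex, weak-$*$ compact subset of $L^\infty$. Hence the functions $\mathsf P(\theta K)$ form a convex, weakly compact subset of $L^2$. Suppose that it misses the closed convex set $\{u\in L^2:\|u\|_\infty\leq R\}$. By the Hahn--Banach theorem, there is then a function $\phi\in L^1\cap L^2$ with $\|\phi\|_1=1$ such that
\begin{equation} \label{sep}
\re\langle\phi,\mathsf P(\theta K)\rangle>R\quad\mbox{for every admissible }\theta .
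\end{equation}

The Calder\'on--Zygmund decomposition at height $4/\delta$ \cite[Chs.\ I, II]{STE70} gives disjoint intervals $I_j$ and an expansion $\phi=\phi_0+\sum_{j\geq1}\phi_j$ in $L^2$. For $j\geq1$, $\phi_j$ is supported in $I_j$ and has mean zero. Moreover,
\[
\sum_j\mu(I_j)\leq\frac\delta4,\qquad\|\phi_0\|_1\leq1,\qquad\|\phi_0\|_\infty\leq\frac8\delta,\qquad\sum_{j\geq1}\|\phi_j\|_1\leq2 .
\]
Let $2I_j$ have the same centre $\omega_j$ as $I_j$ and twice its length. Set $\theta=0$ on the intervals $2I_j$ and their reflections in the origin, and $\theta=1$ elsewhere. This function is admissible.

Away from the diagonal, $\mathsf P$ has the kernel $\imath/(\omega-\omega')$. For $\omega'\in I_j$,
\[
\int_{\omega\notin2I_j}\left|\frac1{\omega-\omega'}-\frac1{\omega-\omega_j}\right|d\mu(\omega)\leq\frac{\ln3}{2\pi}<\frac12 .
\]
Since $\phi_j$ has mean zero, it follows that $\sum_{j\geq1}|\langle\mathsf P\phi_j,\theta K\rangle|\leq\|K\|_\infty$. Also, writing $\theta K=K_0+(\theta K-K_0)$ gives
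\[
|\langle\phi_0,\mathsf P(\theta K)\rangle|\leq\|\mathsf PK_0\|_\infty+\sqrt{8/\delta}\left(\|K-K_0\|_2+\sqrt\delta\,\|K\|_\infty\right).
\]
The sum of these two bounds is at most $R$, which contradicts (\ref{sep}).
\hfill$\Box$

\begin{lemma} \label{L2}
There exist a function $h$ with $\|h\|_2\leq1$ and a vector $d\in\mathbb C^2$ such that
\begin{equation} \label{hd}
\imath d^\dagger\Omega d=1,\qquad\langle h,gd\rangle=1,\qquad\langle h,g\bar d\rangle=0,
\end{equation}
and
\begin{equation} \label{hgain}
\|\mathsf P(h^\dagger g)\|_\infty\leq184\,\nu\sqrt{v_0}.
\end{equation}
\end{lemma}

\noindent{\em Proof.}
Both sides of (\ref{hgain}) scale in the same way with the unit of time, so we assume $2\nu=1$.

\emph{Choice of a squeezing frame.}
Let $\mathcal E=\{e\in\mathbb C^2:\imath e^\dagger\Omega e=1\}$. For $e\in\mathcal E$, put
\[
g_+=ge,\qquad g_-=g\bar e,\qquad S_\pm(\omega)=\tfrac12\left(|g_\pm(\omega)|^2+|g_\pm(-\omega)|^2\right).
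\]
Write $\frac12(\Phi(\omega)+\Phi(-\omega))=\Sigma+\frac\imath2\chi\Omega$, with $\Sigma(\omega)$ real symmetric and $\chi(\omega)$ real. Then $S_\pm=e^\dagger\Sigma e\pm\chi/2$ and $\Delta(\omega)+\Delta(-\omega)=2\imath\chi\Omega$. Thus (\ref{Delta}) gives
\begin{equation} \label{chi}
S_+-S_-=\chi,\qquad|\chi|\leq1,\qquad\int\chi\,d\mu=1 .
\end{equation}
Since $\Phi\geq0$, we have $\Sigma\geq0$ and $\det\Sigma\geq\chi^2/4$. Hence $\Sigma>0$ on a set of positive measure. By Fatou's lemma, the continuous function
\[
e\mapsto\int\ln(1+S_-/2)\,d\mu
\]
tends to infinity as $|e|\to\infty$ in the closed set $\mathcal E$. Fix a minimizer $e$, and define
\[
m=\frac{2}{2+S_-},\qquad\sigma=\int mS_-\,d\mu .
\]
The weight $m$ is even. We have $\imath\bar e^\dagger\Omega\bar e=-1$ and $e^\dagger\Omega\bar e=0$. Therefore $\sqrt{1+|\zeta|^2}\,e+\zeta\bar e\in\mathcal E$ for all $\zeta\in\mathbb C$. This variation replaces $g_-$ by $\sqrt{1+|\zeta|^2}\,g_-+\bar\zeta g_+$. We may differentiate under the integral, since the derivatives are dominated by a multiple of $\tr\Phi$. At $\zeta=0$ this yields
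\begin{equation} \label{orth}
\int m\,g_+^\dagger g_-\,d\mu=0 .
\end{equation}
Furthermore, $1-m=mS_-/2$. Together with (\ref{chi}), this gives
\begin{equation} \label{surplus}
mS_\pm\leq2,\qquad\int mS_+\,d\mu=1-\int(1-m)\chi\,d\mu+\sigma\geq1+\frac\sigma2 .
\end{equation}

By checking on the basis $e,\bar e$, we find
\begin{equation} \label{expand}
g=\imath g_+e^\dagger\Omega-\imath g_-e^T\Omega .
\end{equation}
When this is substituted into $\int m\tr\Phi\,d\mu$, the cross terms vanish by (\ref{orth}). Hence
\begin{equation} \label{ebound}
v_0\geq\int m\tr\Phi\,d\mu=|e|^2\int m(S_++S_-)\,d\mu\geq|e|^2 .
\end{equation}

\emph{Correction of the weight.}
Consider the row functions $K=m\,g_+^\dagger g=m\,e^\dagger\Phi$ and $K_0=e^\dagger\Delta$. By (\ref{Delta}), $\|\mathsf PK_0\|_\infty\leq|e|/2$. Since $m|g_\pm|^2\leq2mS_\pm\leq4$, equation (\ref{expand}) gives $\sqrt m\,\|g\|\leq4|e|$. Consequently $\|K\|_\infty\leq8|e|$. Also,
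\[
K-K_0=m\,e^\dagger\Phi(-\omega)^T-(1-m)e^\dagger\Delta,
\]
and the transpose of $e^\dagger\Phi(-\omega)^T$ is $g(-\omega)^\dagger g_-(-\omega)$. Therefore
\[
|K-K_0|\leq4|e|\sqrt{2mS_-}+\tfrac12|e|\,mS_-\leq7|e|\sqrt{mS_-},
\]
so that $\|K-K_0\|_2\leq7|e|\sqrt\sigma$. If $\sigma>0$, we apply Lemma \ref{L1} with $\delta=\sigma/8$. If $\sigma=0$, then $K=K_0$ and we take $\theta=1$. In both cases,
\begin{equation} \label{thetaK}
\int(1-\theta)\,d\mu\leq\frac\sigma8,\qquad
\|\mathsf P(\theta K)\|_\infty\leq\left(\tfrac12+21\sqrt8+32\right)|e|\leq92|e| .
\end{equation}

\emph{Normalization.}
The surplus $\sigma/2$ in (\ref{surplus}) now pays for the correction. Put $h_0=\theta mg_+$ and $\alpha_\pm=\langle h_0,g_\pm\rangle$. Since $\theta$ and $m$ are even, (\ref{orth}), (\ref{surplus}) and (\ref{thetaK}) give
\[
\alpha_+=\int\theta mS_+\,d\mu\geq1+\frac\sigma4,\qquad
|\alpha_-|\leq\int(1-\theta)m\frac{S_++S_-}2\,d\mu\leq\frac\sigma4 .
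\]
Thus $\alpha_+-|\alpha_-|\geq1$, and $\alpha=(\alpha_+^2-|\alpha_-|^2)^{1/2}$ satisfies $\alpha^2\geq\alpha_+\geq1$. Also $\|h_0\|_2^2\leq\alpha_+$, because $0\leq\theta m\leq1$. Define
\[
h=\frac{h_0}{\alpha},\qquad d=\frac{\alpha_+e-\bar\alpha_-\bar e}{\alpha}.
\]
Then $\|h\|_2\leq1$, and (\ref{hd}) follows by substitution. Finally, $h^\dagger g=\theta K/\alpha$, so (\ref{ebound}) and (\ref{thetaK}) give (\ref{hgain}).
\hfill$\Box$

\begin{lemma} \label{L3}
Let $c$ and $\beta$ be linear in bosonic annihilation and creation operators, with
\begin{equation} \label{ccr}
[c,c^*]=[\beta,\beta^*]=[c,\beta^*]=1,\qquad[c,\beta]=0 .
\end{equation}
If $\rho$ is the state of the mode $\beta$ in a unit vector $\psi$, then $\dist(\rho,\mathcal G)\leq\|c\psi\|$.
\end{lemma}

\noindent{\em Proof.}
We may assume $\|c\psi\|<1$. Let $P_0$ be the projection onto the kernel of $c$, and let $\psi'=P_0\psi/\|P_0\psi\|$. The trace distance between these two pure states is $\|(I-P_0)\psi\|\leq\|c\psi\|$.

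By (\ref{ccr}), $r=\beta-c$ commutes with $c$, $c^*$ and $r^*$. Let $\lambda$ be the joint spectral distribution in $\psi'$ of the two commuting quadratures of $r$, regarded as a probability measure on $\mathbb C$. Since $c\psi'=0$,
\[
\langle\psi',e^{\xi\beta^*-\bar\xi\beta}\psi'\rangle=e^{-|\xi|^2/2}\int e^{\xi\bar\zeta-\bar\xi\zeta}\,d\lambda(\zeta).
\]
This is the characteristic function of a mixture of coherent states of $\beta$. Restriction to a subsystem does not increase the trace distance, and the result follows.
\hfill$\Box$

\medskip
The conditions (\ref{sector}) bound $f_z$, whereas $\mathcal F$ also involves its adjoint. The last lemma supplies the missing estimate.

\begin{lemma} \label{L4}
If $[z,z^*]=1$ and (\ref{sector}) holds, then $w^Tw\leq3(\gamma_2^{-2}+\delta_2+\delta_3)\,x^Tx$.
\end{lemma}

\noindent{\em Proof.}
Let $\Lambda^2=\gamma_2^{-2}+\delta_2$. All vectors below are finite combinations of number states. Since $zz^*\geq1$, we have $\|f_z\varphi\|\leq\Lambda\|z^*\varphi\|$. Any vector $\psi$ can be written as $z^*\varphi+\zeta|0\rangle$, with $\|\psi\|^2=\|z^*\varphi\|^2+|\zeta|^2$. Using $f_zz^*=z^*f_z+f_{zz}$, we obtain
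\[
|\langle\xi,f_z\psi\rangle|\leq\left(\Lambda\|z\xi\|+\sqrt{\delta_3}\|\xi\|\right)\|z^*\varphi\|+\Lambda\|\xi\|\,|\zeta|
\leq\left(\Lambda\|z^*\xi\|+\sqrt{\delta_3}\|\xi\|\right)\|\psi\| .
\]
The last step uses the Cauchy--Schwarz inequality and $\|z\xi\|^2+\|\xi\|^2=\|z^*\xi\|^2$. Hence $\|f_z^*\xi\|\leq(\Lambda+\sqrt{\delta_3})\|z^*\xi\|$, and
\[
w^Tw=f_z^*f_z+f_zf_z^*\leq(3\Lambda^2+2\delta_3)\,zz^* .
\]
The result follows from $zz^*\leq x^Tx$.
\hfill$\Box$

\medskip
\noindent{\em Proof of Theorem \ref{T1}.}
For any square integrable $u$, the functions $e^{\imath\omega t}u$ tend weakly to zero as $t\to\infty$. The form $u\mapsto\|b(u)\Psi\|^2$ is given by a trace class operator, since $\Psi$ has finite mean photon number. Therefore
\begin{equation} \label{forget}
\|b(e^{\imath\omega t}u)\Psi\|\to0\quad\mbox{as }t\to\infty .
\end{equation}

Take $h$ and $d$ from Lemma \ref{L2}. Adjoin an uncoupled mode $c_{\rm a}$ in its vacuum state, and put
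\[
c_t=b(e^{\imath\omega t}h)+\sqrt{1-\|h\|_2^2}\;c_{\rm a},\qquad
\beta_t=d^\dagger x^0(t)=b(e^{\imath\omega t}gd)+b(e^{\imath\omega t}g\bar d)^* .
\]
By (\ref{hd}), these operators satisfy (\ref{ccr}). The state $\rho(t)$ is the state of the pair $x^0(t)$ in the vector $U(t)\Psi$. The quadratures of $\beta_t$ are a symplectic transformation of this pair, and such a transformation preserves $\mathcal G$. Hence Lemma \ref{L3} gives
\begin{equation} \label{pointwise}
\dist(\rho(t),\mathcal G)\leq\|c_tU(t)\Psi\| .
\end{equation}

Applying (\ref{heis}) with $\ell=c_t$, we obtain
\[
U(t)^*c_tU(t)\Psi=c_t\Psi-\imath\int_0^t\mathcal R(t-s)w(s)\Psi\,ds,\qquad
\mathcal R(\tau)=\int e^{-\imath\omega\tau}h^\dagger g\,d\mu .
\]
The first term tends to zero by (\ref{forget}). The second is a causal convolution with frequency response $\mathsf P(h^\dagger g)$. We apply Plancherel's theorem to the Hilbert space valued signal $w(s)\Psi$, truncated to $[0,T]$. With (\ref{hgain}), (\ref{pointwise}) and the Cauchy--Schwarz inequality, this gives
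\begin{equation} \label{nominal}
\mathcal D\leq184\,\nu\sqrt{v_0}\,\mathcal F .
\end{equation}

It remains to replace $v_0$ by $v$. By (\ref{forget}), $\sum_j\|x_j^0(t)\Psi\|^2\to v_0$. Equation (\ref{heis}) with $\ell=x_j^0(t)$ shows that $(x-x^0)\Psi$ is the response of $G$ to $w\Psi$. Hence $\sqrt{v_0}\leq\sqrt v+\nu\mathcal F$. If $\nu\mathcal F\leq1/200$, then $\sqrt{v_0}\leq1.005\sqrt v$, and (\ref{nominal}) implies (\ref{main}). Otherwise (\ref{main}) holds because $\mathcal D\leq1\leq v$.
\hfill$\Box$

\medskip
\noindent{\em Proof of Corollary \ref{C1}.}
Lemma \ref{L4} gives $\nu\mathcal F\leq\sqrt3\,\eta\sqrt v$, and $200\sqrt3<350$. The bound (\ref{cost}) follows from $|\tr((\rho-\varrho)W)|\leq\|W\|\,\|\rho-\varrho\|_1$. Finally, states in $\mathcal G$ have non-negative Wigner functions.
\hfill$\Box$

\medskip
Note that the proof of Theorem \ref{T1} uses the perturbation only through (\ref{heis}). It therefore also covers a time varying $f$, or one which couples $z$ to a further quantum system, whenever (\ref{heis}) holds.

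Note also that the factor $\sqrt v$ in (\ref{main}) is needed only for phase sensitive systems. If $\langle z(t)z(s)\rangle=0$ for all $t,s$ in the nominal steady state, then the unit vector $e$ with $z=e^\dagger x$ satisfies (\ref{orth}). This is the only property of the minimizer that was used, and so $\mathcal D\leq184\,\nu\mathcal F$ in this case.

\section{Illustrative Example} \label{sec:example}
We show that the dependence on gain and energy in Corollary \ref{C1} cannot be improved, using a Josephson nonlinearity as in \cite{PET14}. Let $n=1$ and $z=a$. For parameters $V\geq2$, $k\geq2$ and $0<\epsilon\leq1/50$, define
\[
\tilde q=\frac q{\sqrt V},\qquad\tilde p=\sqrt V\,p,\qquad\tilde a=\frac{\tilde q+\imath\tilde p}{\sqrt2},\qquad E=\frac\epsilon{k^2},
\]
and consider the system
\begin{equation} \label{example}
L=\sqrt2\,\tilde a,\qquad H=f=-E\cos(k\tilde q)=-E\cos\frac{k(z+z^*)}{\sqrt{2V}} .
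\end{equation}
It is started in the nominal steady state, which is the vacuum of $\tilde a$. It is well posed because $f$ and $w$ are bounded.

Here $A=-I$, $G(s)=\Omega/(s+1)$ and $\nu=1$. Since $|\sin y|\leq|y|$ and $q^2\leq2zz^*$, the conditions (\ref{sector}) hold with
\begin{equation} \label{exgain}
\gamma_2=\frac V\epsilon,\qquad\delta_2=0,\qquad\delta_3=\frac{\epsilon^2}{4V^2},\qquad\mbox{so that}\qquad\eta=\frac{\sqrt5\,\epsilon}{2V}.
\end{equation}
For $\|W\|\leq1$, the remaining conditions of \cite{PET14} hold, in the notation of that paper, with $\gamma_0=\gamma_1=\gamma_2$ and $\delta_0=\delta_1=1$. Its LMI is satisfied by $P=I/4$ and $\tau_1=1$, since it then reduces to $\epsilon/V<1/2$.

\begin{theorem} \label{T2}
The system (\ref{example}), with the above initial state, has $v\leq V$. Moreover:
\begin{enumerate}
\item[(i)] If $k=2$, then $\liminf_{t\to\infty}\dist(\rho(t),\mathcal G)\geq\epsilon/200$.
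\item[(ii)] If $\epsilon\leq10^{-4}$ and $k^2=8\ln(1/\epsilon)$, then there is a displaced parity cost for which
\[
\mathcal C\leq-\frac{\epsilon}{50\ln^2(1/\epsilon)} .
\]
\end{enumerate}
\end{theorem}

\noindent{\em Proof.}
By (\ref{heis}), the perturbation does not change $\tilde q(t)\Psi$, and
\[
\tilde a(t)\Psi=-\frac{\imath Ek}{\sqrt2}\int_0^te^{-(t-s)}\sin(k\tilde q(s))\Psi\,ds .
\]
Thus $\langle\tilde q^2\rangle=1/2$ and $\langle\tilde a^*\tilde a\rangle\leq E^2k^2/2$. It follows that $\langle\tilde p^2\rangle\leq1$ and $v\leq V/2+1/V\leq V$. The state satisfies the master equation
\begin{equation} \label{master}
\dot\rho=-\imath[f,\rho]+2\tilde a\rho\tilde a^*-\tilde a^*\tilde a\rho-\rho\tilde a^*\tilde a .
\end{equation}

(i) We use the number basis of $\tilde a$. A pure Gaussian state is proportional to $\exp(\xi\tilde a^*+\frac12\tau\tilde a^{*2})|0\rangle$ with $|\tau|<1$. Expansion of the exponential shows that its amplitudes satisfy
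\[
\sqrt{24}\,\psi_4\psi_0=6\psi_2^2-2\sqrt6\,\psi_1\psi_3+6\tau\psi_1^2 .
\]
Since $2\sqrt6|\psi_1\psi_3|\leq|\psi_1|^2+6|\psi_3|^2$, the modulus of the right hand side is at most $7(1-|\psi_0|^2)$. By convexity, $|\varrho_{40}|\leq\frac32(1-\varrho_{00})$ for all $\varrho\in\mathcal G$. Corresponding matrix elements of two states differ by at most their trace distance. Hence
\begin{equation} \label{witness}
\dist(\rho,\mathcal G)\geq\tfrac25\left(|\rho_{40}|-\tfrac32(1-\rho_{00})\right).
\end{equation}

For $k=2$, the bound $\langle\tilde a^*\tilde a\rangle\leq2E^2$ gives
\[
1-\rho_{00}\leq2E^2,\qquad2\sqrt5|\rho_{51}|\leq\rho_{11}+5\rho_{55}\leq2E^2,\qquad
\big\|\rho-|0\rangle\langle0|\big\|\leq\sqrt2E .
\]
By (\ref{master}), $\dot\rho_{40}=-4\rho_{40}+2\sqrt5\rho_{51}-\imath\langle4|[f,\rho]|0\rangle$. Therefore
\[
\left|\dot\rho_{40}+4\rho_{40}+\imath\langle4|f|0\rangle\right|\leq(2+2\sqrt2)E^2\leq5E^2 .
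\]
Also, $|\langle4|f|0\rangle|=4E\exp(-1)/\sqrt{24}\geq0.3E$. Thus $\liminf|\rho_{40}(t)|\geq(0.3E-5E^2)/4$. Since $E=\epsilon/4\leq1/200$, the lower limit of the right hand side of (\ref{witness}) is at least
\[
\tfrac25E\,(0.075-4.25E)\geq\frac E{50}=\frac\epsilon{200}.
\]

(ii) In the $\tilde q$ representation, write $\langle y+u|\rho(t)|y-u\rangle=\pi^{-1/2}e^{-y^2-u^2}\varphi_t(y,u)$. Then (\ref{master}) becomes
\[
\partial_t\varphi=\tfrac12\partial_y^2\varphi-y\partial_y\varphi-u\partial_u\varphi-2\imath E\sin(ky)\sin(ku)\varphi,\qquad\varphi_0=1 .
\]
Let $Y_\tau$ be the Ornstein--Uhlenbeck process with generator $\frac12\partial_y^2-y\partial_y$ and $Y_0=y$. By the Feynman--Kac formula and dominated convergence, $\varphi_t\to\mathbb E\,e^{-\imath\Xi}$, where
\[
\Xi=2E\int_0^\infty\sin(kY_\tau)\sin(kue^{-\tau})\,d\tau,\qquad|\Xi|\leq2Ek|u| .
\]
With $s=e^{-\tau}$, we have $\mathbb E\sin(kY_\tau)=\sin(kys)e^{-k^2(1-s^2)/4}$.

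Let $\Pi$ be the parity operator about the point $(\tilde q,\tilde p)=(y,k/2)$, where $y=\pi/(2k)$. Its expectation is $\int\langle y+u|\rho|y-u\rangle e^{-\imath ku}du$. Using $|e^{-\imath\Xi}-1+\imath\Xi|\leq\Xi^2/2$ and evaluating the Gaussian integrals in $u$, we obtain
\[
\mathcal C\leq e^{-y^2}\left(e^{-k^2/4}-E\mathcal I+E^2k^2\right),
\]
where
\[
\mathcal I=\int_0^1\frac{\sin(\pi s/2)}{s}\left(e^{-k^2(1-s)/2}-e^{-k^2(1+s)/2}\right)ds\geq\frac2{k^2}\left(1-e^{-k^2/2}\right)^2 .
\]
The last inequality uses $\sin(\pi s/2)\geq s$. Put $l=\ln(1/\epsilon)$, so that $k^2=8l$. Then
\[
\mathcal C\leq-e^{-y^2}\frac\epsilon{l^2}\left(\frac{(1-\epsilon^4)^2}{32}-\epsilon l^2\Big(1+\frac1{8l}\Big)\right).
\]
For $\epsilon\leq10^{-4}$, the bracket exceeds $0.022$ and $e^{-y^2}>0.96$. This proves (ii).
\hfill$\Box$

\medskip
Given $\eta_0>0$ and $V\geq2$, choose $k=2$ and $\epsilon=\min\{1,\eta_0V\}/50$. Then (\ref{exgain}) gives $\eta\leq\eta_0$, and part (i) gives the lower estimate in (\ref{law}). The upper estimate follows from Corollary \ref{C1} and $\mathcal D\leq1$.

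Similarly, part (ii) and Corollary \ref{C1} show that, for each sufficiently small fixed depth of Wigner negativity, the least loop gain which reaches that depth with energy at most $V$ has exact order $1/V$. In the dependence on the depth, a squared logarithm separates our two bounds, and we leave this gap open. We have made no attempt to optimize the absolute constants.

\end{document}
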